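# The Price of an Unknown Diffusion Matrix in the Classification of Diffusion Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the classification of $d$-dimensional diffusion paths whose classes have different drifts and share an unknown diffusion matrix of Hölder smoothness $\beta\ge1$. Existing plug-in rules learn this matrix from the training sample, as a function of $d$ variables. We construct a rule that also reads it off the path being classified. Suppose that there are $N$ training paths with $M$ increments each, that $d\ge3$, and that the matrix is periodic. Discrete sampling and the unknown matrix then cost an excess risk of order

$$M^{-1}+\min\big\{M^{-\beta/(\beta+1)},\ (NM)^{-2\beta/(2\beta+d)}\big\}$$

for separated drifts, and the square root of this quantity for general drifts. The first rate is minimax up to constants, outside a logarithmic range of $N$ when $\beta=1$. The second is minimax up to logarithms. In particular, the exponent $\beta/(\beta+1)$ is attainable in every dimension, and training paths improve on it only when $N\gg M^{(d-2)/(2\beta+2)}$.

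## 1 Introduction

This paper concerns supervised classification in the model

$$dX_t=b_Y(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad t\in[0,1].\tag{1}$$

Here $B$ is a $d$-dimensional Brownian motion, $X_0$ has law $\mu$, and the label $Y\in\{1,\dots,K\}$ has known probabilities $\mathfrak p_k>0$. These three objects are independent. The law of $X$ depends on $\sigma$ only through $a=\sigma\sigma^\top$, so we take $\sigma=a^{1/2}$.

Paths are recorded at the times $t_m=m\Delta$, $0\le m\le M$, where $\Delta=1/M$ and $M\ge2$. The training set $\mathcal D_N$ consists of $N\ge0$ independent recorded paths with arbitrary fixed labels, and is independent of $(X,Y)$. A classifier predicts $Y$ from $\mathcal D_N$ and $(X_{t_0},\dots,X_{t_M})$.

The matrix $a$ is the same in every class, but the Bayes rule uses it to weight the increments. We ask: **how much accuracy must a classifier lose because it does not know $a$?**

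### 1.1 Literature Review and Motivation

Zhao, Fan and Liu (2026) analyse plug-in classifiers for (1), building on the scalar results of Denis, Dion and Martinez (2020) and Denis et al. (2024). For known $\sigma$, their Theorem 2.5 bounds the excess risk by $C(\sqrt\Delta+\mathcal E^{1/2})$, where $\mathcal E$ is the mean squared drift error. With compositional drifts and the networks of Zhao, Liu and Hoffmann (2025), the resulting exponents do not involve $d$.

For unknown $\sigma$, their Theorem C.2 adds the $L^2$ error of an estimator of the function $\sigma$, as Denis et al. (2024) do for $d=1$. No compositional structure is assumed for $\sigma$. The additional term therefore brings back a nonparametric problem in $d$ variables, and it is not clear whether classification requires solving that problem.

Fast classification rates were obtained by Gadat, Gerchinovitz and Marteau (2020) for white noise, by Ella-Mintsa (2026) for scalar diffusions, and by Meng and Reiß (2026) for Ornstein–Uhlenbeck paths. All three take the diffusion coefficient as known. Minimax estimation of this coefficient is studied by Hoffmann (1999) and, for repeated multidimensional paths, in arXiv:2612.43998. We know of no earlier lower bound on its cost in classification.

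Our construction uses familiar ideas from volatility estimation: rolling windows (Foster and Nelson, 1996), local polynomial expansion in the state (Shoji, 2006), and the combination of time-domain and state-domain information (Fan, Fan and Lv, 2007).

### 1.2 Contribution and Organization of this Paper

The answer is expressed through

$$\rho=\min\Big\{M^{-\frac{\beta}{\beta+1}},\ (NM)^{-\frac{2\beta}{2\beta+d}}\Big\},\tag{2}$$

where the second entry is $+\infty$ if $N=0$.

1. Theorem 2.5 gives a classifier, compatible with any bounded drift estimators, for which sampling and the unknown matrix cost $\Delta+\rho$ under separation and $(\Delta+\rho)^{1/2}$ in general.
2. Theorem 2.6 shows that the cost $\rho$ arises for every separated pair of drifts, even when the drifts are known.
3. Theorem 2.7 gives the minimax rates, jointly in $N$ and $M$.

The lower bound does not follow from a lower bound for estimating $a$. The test path reveals $a$ exactly where it is needed, and the decision depends on a single sum of many local contributions. We show that the posterior law of this sum remains spread out given all the data, including the test path.

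Section 2 contains the classifier and the theorems. Section 3 presents two examples used in the lower bounds, and Section 4 concludes. The proofs are in Appendices A and B.

### 1.3 Notation

We use $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The largest integer strictly below $\beta$ is $\ell$. The $\sigma$-field $\mathcal F_t$ is generated by $\mathcal D_N$, $Y$, $X_0$ and $(B_s)_{s\le t}$.

Positive constants $c,C,M_0$ may change between occurrences. They depend only on $d,K,\beta,\Lambda$, and on $\delta$ when separation is assumed. The same applies to constants implicit in $\lesssim$ and $\asymp$.

## 2 Construction and Convergence Analysis of the Self-Calibrated Plug-In Classifier

Fix $\beta\ge1$ and $\Lambda\ge2$. The first assumption is always in force.

**Assumption 2.1.**

(a) Each $b_k$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.

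(b) The eigenvalues of $a(x)$ lie in $[\Lambda^{-1},\Lambda]$. The partial derivatives of order at most $\ell$ of the entries of $a$ are bounded by $\Lambda$. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $\Lambda$.

The next two are imposed only where stated.

**Assumption 2.2.** We have $d\ge3$, and $a$ is $\mathbb Z^d$-periodic.

**Assumption 2.3 (separation).** For some $\delta\in(0,1]$, we have $|b_i(x)-b_j(x)|\ge\delta$ for all $x$ and all $i\ne j$.

The drifts need not be periodic. Separation holds, for instance, in the second numerical example of Zhao, Fan and Liu (2026).

### 2.1 Bayes classifier

Let $\mathcal R(g)$ be the probability that $g$ misclassifies $X$, averaged over the training set. By Girsanov's theorem (Zhao, Fan and Liu, 2026, Proposition 2.4), the posterior probability $\pi_k^*$ of class $k$ given the continuous path is proportional to $\mathfrak p_ke^{F_k^*}$, where

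$$F_k^*=\int_0^1 (b_k^\top a^{-1})(X_t)\,dX_t-\frac12\int_0^1(b_k^\top a^{-1}b_k)(X_t)\,dt .$$

The Bayes classifier $g^*$ maximizes $\pi_k^*$. The excess risk of $g$ is

$$\mathcal R(g)-\mathcal R(g^*)=\mathbb E\big[\pi^*_{g^*}-\pi^*_{g}\big].\tag{3}$$

### 2.2 Construction of the classifier

Let $J_0=J_0(d,\beta)$ be the integer of Lemma A.2; for $\beta=1$ it equals $1$. Define a window length and a radius by

$$J=\max\big\{J_0,\ \lceil M(\Delta\vee\rho)^{1/\beta}\rceil\big\},\qquad r=\sqrt{J\Delta}.$$

Then $r^{2\beta}\asymp\Delta+\rho$ and $r\le C\Delta^{1/(2\beta+2)}$. We suppose that $r\le1/2$. Otherwise $M$ is bounded, and the choice $\widehat a_m=I$ satisfies all the upper bounds below.

**Step 1: Calibration along the test path.** An increment from $x$ to $x'$ gives the regression pair $\big(x,\ \Delta^{-1}(x'-x)(x'-x)^\top\big)$. For each $m<M$, select increments as follows.

- Consider the training paths that come within distance $r$ of $X_{t_m}+\mathbb Z^d$ at a grid time in $[0,1/2]$. From each, take the $J$ increments following its first such visit. Translate this segment by an integer vector so that it starts within distance $r$ of $X_{t_m}$.
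- If there is no such path, take the last $\min(m,J)$ increments of the test path up to time $t_m$.

Fit a matrix-valued polynomial of degree at most $\ell$ to the selected pairs by least squares. Evaluate it at $X_{t_m}$ and clip the eigenvalues to $[\Lambda^{-1},\Lambda]$. Call the result $\widehat a_m$. In the second case, if $m<J_0$, put $\widehat a_m=I$ instead.

The matrix $\widehat a_m$ is $\mathcal F_{t_m}$-measurable. For $\beta=1$ and $N=0$, it is the clipped realized covariance of the last $\min(m,\lceil\sqrt M\rceil)$ increments.

**Step 2: Plug-in classification.** Let $\widehat b_1,\dots,\widehat b_K$ be any functions bounded by $\Lambda$ and computed from $\mathcal D_N$. Set

$$\widehat F_k=\sum_{m=0}^{M-1}\widehat b_k(X_{t_m})^\top\widehat a_m^{-1}\Big(X_{t_{m+1}}-X_{t_m}-\frac\Delta2\,\widehat b_k(X_{t_m})\Big),\qquad \widehat g\in\operatorname*{argmax}_k\ \mathfrak p_ke^{\widehat F_k}.$$

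### 2.3 Main Theorems

We begin with the accuracy of Step 1.

**Proposition 2.4.** Under Assumption 2.2, for $0\le m<M$,

$$\mathbb E|\widehat a_m-a(X_{t_m})|^2\le C(\Delta+\rho)\Big(1+\frac J{m+1}\Big).$$

To measure the drift error, put $e_m=\sum_k\mathbb E|\widehat b_k(X_{t_m})-b_k(X_{t_m})|^2$ and

$$\mathcal E=\Delta\sum_{m<M}e_m,\qquad \mathcal E_*=\sum_{m<M}e_m\int_{t_m}^{t_{m+1}}(1-t)^{-3/4}\,dt\le4\max_m e_m .$$

**Theorem 2.5.** Under Assumption 2.2,

$$\mathcal R(\widehat g)-\mathcal R(g^*)\le C\,(\Delta+\rho+\mathcal E)^{1/2}.\tag{4}$$

If Assumption 2.3 also holds, then

$$\mathcal R(\widehat g)-\mathcal R(g^*)\le C\big(\Delta+\rho+\min\{\mathcal E^{1/2},\mathcal E_*\}\big).\tag{5}$$

If Step 1 is run as though $N=0$, both bounds hold with $\rho=\Delta^{\beta/(\beta+1)}$, for every $d\ge1$ and without periodicity.

In the lower bounds, classifiers may depend on everything in the model except $a$. Suprema over $a$ range over the matrices allowed by Assumptions 2.1 and 2.2. Let $\mu_0$ be the uniform law on $[-1/2,1/2]^d$.

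**Theorem 2.6.** Let $d\ge3$, $K=2$ and $\mu=\mu_0$. There are constants $A,M_0,c>0$ with the following property. Suppose that $M\ge M_0$ and $\rho\ge\max\{A\Delta,(\Delta\log^2M)^\beta\}$. Then, for every pair of drifts satisfying Assumption 2.3, there is $\mathfrak p_1\in[c,1-c]$ such that

$$\inf_g\sup_a\ \{\mathcal R(g)-\mathcal R(g^*)\}\ge c\rho .$$

For $K=2$ and $\delta\in[0,1]$, define

$$\mathfrak M_\delta(N,M)=\sup_{\mu,\mathfrak p,b_1,b_2}\ \inf_g\ \sup_a\ \{\mathcal R(g)-\mathcal R(g^*)\},$$

where the drifts satisfy Assumption 2.1 and $|b_1-b_2|\ge\delta$ everywhere. Thus $\delta=0$ imposes no separation.

**Theorem 2.7.** Let $d\ge3$, $N\ge0$ and $M\ge2$.

(i) Let $\delta\in(0,1]$. If $\beta>1$, or if $\beta=1$ and $\rho\notin(\Delta,\Delta\log^2M)$, then

$$\mathfrak M_\delta(N,M)\asymp\Delta+\rho .$$

In the remaining range, $c\Delta\le\mathfrak M_\delta(N,M)\le C\Delta\log^2M$.

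(ii) Without separation,

$$c\,(\log M)^{-17}(\Delta+\rho)^{1/2}\le\mathfrak M_0(N,M)\le C(\Delta+\rho)^{1/2}.$$

There are therefore three regimes.

| Number of training paths | Order of $\Delta+\rho$ | Interpretation |
|---|---|---|
| $N\le M^{\frac{d-2}{2\beta+2}}$ | $M^{-\frac{\beta}{\beta+1}}$ | Calibration on the test path alone is optimal |
| $M^{\frac{d-2}{2\beta+2}}\le N\le M^{\frac d{2\beta}}$ | $(NM)^{-\frac{2\beta}{2\beta+d}}$ | The training paths determine the rate |
| $N\ge M^{\frac d{2\beta}}$ | $M^{-1}$ | Knowing $a$ would not improve the rate |

**Remark 2.8 (origin of the exponent).** Heuristically, a path that enters a ball of radius $r$ leaves $Mr^2$ observations there, and a training path enters it with probability $r^{d-2}$. Hence $M(r^2+Nr^d)$ observations lie near a point of the test path. Balancing the inverse of this number against $r^{2\beta}$ gives (2). The first entry of (2) is the usual nonparametric rate in dimension two, which is the dimension of a Brownian path.

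**Remark 2.9 (neural network drift estimators).** Since $\rho\le\sqrt\Delta$, the right side of (5) is at most $C(\sqrt\Delta+\mathcal E^{1/2})$. For bounded separated drifts, the bound of Zhao, Fan and Liu for known $\sigma$ is thus attainable with $\sigma$ unknown and merely Lipschitz.

Without separation this is impossible. For $\beta=1$ and $N\le M^{(d-2)/4}$, the minimax rate is $\Delta^{1/4}$ up to logarithms.

The dimension-free exponents survive in either case. Whenever the networks satisfy $\mathcal E\le C_\epsilon(\phi_N\log^3N)^{1-\epsilon}$, with $\phi_N$ the compositional rate of their Theorem 2.7, inequality (4) gives the rate $\Delta^{\beta/(2\beta+2)}+(\phi_N\log^3N)^{(1-\epsilon)/2}$.

## 3 Examples

In both examples, $d\ge3$, $K=2$, $\mu=\mu_0$ and $b_2=0$.

### 3.1 Example 1: An Oscillating Drift

For $\delta\in[0,1]$, let

$$b_1(x)=(f(x_2),0,\dots,0),\qquad f(y)=\delta+\tfrac12\sqrt\Delta\,\big(1+\sin(y/\sqrt\Delta)\big).$$

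The likelihood ratio contains an integral of one coordinate against another, which the grid values do not determine. This is the obstruction of Clark and Cameron (1980).

**Proposition 3.1.** Let $a=I$ be known. For some prior $\mathfrak p$, every classifier has excess risk at least $c\Delta/(\delta+\sqrt\Delta)$.

### 3.2 Example 2: A Harmonic Drift

Let $n=\lceil\log_2M\rceil$ and $z=x_1+\mathrm ix_2$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$h(x)=1+c_0n^{-2}\,\vartheta\big(n(|z|-1)\big)\operatorname{Re}z^n,\qquad b_1=\nabla\log h .$$

On the support of $h-1$ we have $|z|^n\le e$. Hence $h-1$ and its first two derivatives are bounded by $Cc_0$, and Assumption 2.1(a) holds for a small constant $c_0$.

Consider a path that starts well inside the unit disc, approaches its boundary, and returns. Since $h$ is harmonic in the disc, the evidence collected on the way cancels almost exactly when $a=I$. Small perturbations of $a$ then determine the Bayes decision.

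**Proposition 3.2.** If $M\ge M_0$ and $\rho\ge\Delta n^{24}$, then for some prior $\mathfrak p$,

$$\inf_g\sup_a\ \{\mathcal R(g)-\mathcal R(g^*)\}\ge c\,n^{-17}\sqrt\rho .$$

## 4 Conclusion

A classifier needs the diffusion matrix only along the path it is classifying. That path supplies the matrix at a two-dimensional rate in every dimension. The lower bounds show that a substantial improvement requires a number of training paths whose exponent in $M$ grows linearly with $d$.

**Limitation.** The constants depend on $d$, the drifts are bounded, and the window uses $\beta$. Periodicity is assumed when training paths are used for calibration. The lower bounds hold for a suitable known prior, not necessarily the uniform one. Theorem 2.7 leaves the stated logarithmic gaps, and we have not optimized the exponent $17$. We make no optimality claim for the drift terms in Theorem 2.5.

## Appendix A. Detailed Proofs of the Upper Bounds

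Under Assumption 2.1, the maps $a,a^{-1},\sigma,\sigma^{-1}$ are bounded and Lipschitz. The Burkholder–Davis–Gundy (BDG) inequality gives

$$\mathbb E\Big[\sup_{s\le u\le t}|X_u-X_s|^p\,\Big|\,\mathcal F_s\Big]\le C_p(t-s)^{p/2}.$$

The generator of each class can be written in divergence form with a bounded first-order coefficient. By Aronson (1968), its transition density satisfies, for $0<t\le1$,

$$c\,t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le C\,t^{-d/2}e^{-c|x-y|^2/t}.\tag{6}$$

**Lemma A.1.** Let $d\ge3$ and $\sqrt\Delta\le r\le1$. Let $E$ be a ball of radius $r$ or a cube of side $r$. For any set $\mathcal I$ of grid indices, the occupation time $O=\Delta\sum_{m\in\mathcal I}\mathbf 1\{X_{t_m}\in E+\mathbb Z^d\}$ satisfies $\mathbb EO^2\le Cr^2\,\mathbb EO$.

*Proof.* Summing (6) over integer translates gives $\mathbb P(X_{s+t}\in E+\mathbb Z^d\mid\mathcal F_s)\le Cr^dt^{-d/2}$. Expand $O^2$ and condition on the earlier time. Since $d\ge3$,

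$$\mathbb EO^2\le2\,\mathbb EO\cdot\Delta\Big(1+\sum_{i\ge1}\min\{1,Cr^d(i\Delta)^{-d/2}\}\Big)\le Cr^2\,\mathbb EO.\qquad\square$$

**Lemma A.2.** There is an integer $J_0(d,\beta)$ with the following property. Let $J_0\le J\le M$, $r=\sqrt{J\Delta}$ and $x\in\mathbb R^d$. Consider $n\ge1$ independent segments of $J$ increments, started at deterministic points within distance $r$ of $x$. Each has diffusion matrix $a$ and a drift satisfying Assumption 2.1(a).

In the variable $u=(y-x)/r$, let $\widehat P$ be their least squares polynomial, and let $P$ be the Taylor polynomial of degree $\ell$ of $a(x+ru)$ at $0$. Then their coefficient vectors satisfy

$$\|\widehat P-P\|_4\le C\big(r^\beta+\sqrt\Delta+(nJ)^{-1/2}\big).$$

*Proof.* Let $\varphi(u)\in\mathbb R^D$ list the monomials of degree at most $\ell$. Write $(u,Z)$ for a rescaled regression pair. The variables $u$ and $Z$ have uniformly bounded moments of every order. With sums over the $nJ$ pairs, and entry by entry,

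$$\widehat P-P=G^{-1}\frac1{nJ}\sum\varphi(u)\,(Z-P(u)),\qquad G=\frac1{nJ}\sum\varphi(u)\varphi(u)^\top .$$

*Step 1. The residuals.* Let $\bar Z$ be the conditional mean of $Z$ given the past of its segment. Itô's isometry, the Lipschitz property of $a$ and the boundedness of the drift give $|\bar Z-a(x+ru)|\le C\sqrt\Delta$. Taylor's formula gives $|a(x+ru)-P(u)|\le Cr^\beta|u|^\beta$.

Listed segment by segment, the variables $\varphi(u)(Z-\bar Z)$ are martingale differences with bounded eighth moments. Burkholder's inequality therefore yields

$$\Big\|\frac1{nJ}\sum\varphi(u)(Z-P(u))\Big\|_8\le C\big(r^\beta+\sqrt\Delta+(nJ)^{-1/2}\big).$$

It remains to prove that $\|\lambda_{\min}(G)^{-1}\|_8\le C$.

*Step 2. The design matrix.* For $\ell=0$ we have $G=1$, and we take $J_0=1$. Let $\ell\ge1$. Since $\lambda_{\min}$ is concave and $y\mapsto1/y$ is convex and decreasing, it suffices to treat $n=1$. Denote the design points by $u_0,\dots,u_{J-1}$.

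Put $q=4\ell(2D+9)$, $J_0=q+1$ and $j=\lfloor J/(q+1)\rfloor\ge J/(2q+2)$. The sets $\mathcal I_s=\{s+j,\dots,s+qj\}$, $0\le s<j$, are disjoint subsets of $\{0,\dots,J-1\}$. By (6), the conditional density of $u_{m+j}$ given the past at index $m$ is at most $C$.

For $t\in(0,1)$, put $R=t^{-1/(4d\ell)}$ and $\Omega_R=\{\max_m|u_m|\le R\}$. The BDG inequality gives $\mathbb P(\Omega_R^c)\le Ct^9$.

Fix a unit vector $v$ and let $p=v^\top\varphi$. The Remez inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_{\mathcal B}|p|\le\big(4d\operatorname{vol}\mathcal B/\operatorname{vol}E\big)^\ell\sup_E|p|$$

for a measurable subset $E$ of a convex body $\mathcal B$. Also $\sup_{|u|\le1}|p|\ge c$, by equivalence of norms. Hence

$$E=\{u:\ |u|\le R,\ p(u)^2\le8(q+1)t\}$$

has volume at most $CR^dt^{1/(2\ell)}=Ct^{1/(4\ell)}$.

By successive conditioning, the probability that $u_m\in E$ for all $m\in\mathcal I_s$ is at most $Ct^{q/(4\ell)}$. On $\Omega_R\cap\{v^\top Gv\le2t\}$ we have $\sum_m p(u_m)^2\le4(q+1)jt$, so this happens for at least half of the indices $s$. Markov's inequality gives

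$$\mathbb P(\Omega_R,\ v^\top Gv\le2t)\le Ct^{2D+9}.$$

On $\Omega_R$ we have $|G|\le CR^{2\ell}\le C/t$. A union bound over a $ct^2$-net of the sphere, with at most $Ct^{-2D}$ points, gives $\mathbb P(\lambda_{\min}(G)\le t)\le Ct^9$. This proves the required moment bound. $\square$

**Proof of Proposition 2.4.** Let $n(x)$ be the number of training paths selected when $X_{t_m}=x$. For one training path, let $O$ be its grid occupation time of $\{y:|y-x|\le r\}+\mathbb Z^d$ during $[1/4,1/2]$.

By (6), $\mathbb EO\ge cr^d$ for every starting point. By Lemma A.1, the path is selected with probability at least $(\mathbb EO)^2/\mathbb EO^2\ge cr^{d-2}$. Thus $n(x)$ stochastically dominates a binomial variable, and

$$\mathbb E\frac1{1+n(x)}\le\frac C{1+Nr^{d-2}}=\frac{CJ}{M(r^2+Nr^d)}\le CJ\rho.\tag{7}$$

The last inequality follows from (2) and $r^{2\beta}\ge\rho$.

Clipping is a projection onto a convex set containing $a(X_{t_m})$, so it does not increase the error. Condition on the test path and on the training paths up to their first visits (or up to time $1/2$ if there is none). The strong Markov property and periodicity allow us to apply Lemma A.2. When $n=n(X_{t_m})\ge1$, the conditional mean squared error is at most $C(r^{2\beta}+\Delta+1/(nJ))$.

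For the estimator based on the test path, put $J'=\min(m,J)$. If $J'\ge J_0$, apply Lemma A.2 conditionally on $\mathcal F_{t_{m-J'}}$, with one segment and centre $X_{t_{m-J'}}$. The rescaled evaluation point has bounded moments. By Hölder's inequality and Taylor's formula, the mean squared error is at most $C(r^{2\beta}+\Delta+1/(1+J'))$. This bound is trivial if $J'<J_0$.

Given the test path, this second estimator is used with probability at most $\sup_x\mathbb E(1+n(x))^{-1}$. Combining the two cases with (7),

$$\mathbb E|\widehat a_m-a(X_{t_m})|^2\le C(r^{2\beta}+\Delta)+CJ\rho\Big(\frac1J+\frac1{m+1}\Big).$$

This proves the claim. If Step 1 is run as though $N=0$, then (7) reduces to $1\le J\rho$, and Assumption 2.2 is not used. $\square$

For $i\ne j$, let $U=\log(\mathfrak p_i/\mathfrak p_j)+F_i^*-F_j^*$. The next lemma is a conditional form of the margin condition used by Audibert and Tsybakov (2007). Its proof iterates the coefficient-freezing device of Fournier and Printems (2010).

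**Lemma A.3.** Under Assumption 2.3, for $t<1$, the conditional law of $U$ given $\mathcal F_t$ has a density bounded by $C(1-t)^{-1/2}$.

*Proof.* Let $U_s$ be obtained by stopping the integrals at time $s$. This process has bounded drift and martingale part $\int\theta_s^\top dB_s$, where $\theta_s=(\sigma^{-1}(b_i-b_j))(X_s)$. We have $c\le|\theta_s|\le C$ and $\mathbb E[|\theta_{s'}-\theta_s|^2\mid\mathcal F_s]\le C(s'-s)$.

Work conditionally on $\mathcal F_t$. Let $\mathsf n_v$ be the centred normal density of variance $v$. For $\nu\ge0$, put

$$h_\nu=2^{-\nu}(1-t),\quad s_\nu=1-h_\nu,\quad v_\nu=|\theta_{s_\nu}|^2,\quad \mathsf m_\nu=\sup_y\mathbb E\,\mathsf n_{v_\nu h_\nu}(U_{s_\nu}-y).$$

Then $\mathsf m_0\le C(1-t)^{-1/2}$.

Fix $\nu$ and $y$. Abbreviate $h=h_\nu$, $s=s_\nu$, $s'=s_{\nu+1}$ and $x=|U_s-y|/\sqrt h$. Every interval of length $\sqrt h$ contains $U_s$ with probability at most $C\sqrt h\,\mathsf m_\nu$. Summing over such intervals gives

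$$\mathbb E(1+x)^{-2}\le C\sqrt h\,\mathsf m_\nu.\tag{8}$$

Let $\widetilde U=U_s+\theta_s^\top(B_{s'}-B_s)$. Gaussian convolution gives

$$\mathbb E[\mathsf n_{v_\nu h/2}(\widetilde U-y)\mid\mathcal F_s]=\mathsf n_{v_\nu h}(U_s-y).$$

Put $Z=(|U_{s'}-U_s|+|\widetilde U-U_s|)/\sqrt h$. For $v\in[c,C]$, both partial derivatives of $(v,z)\mapsto\mathsf n_{v/2}(z)$ are bounded by $C(1+|z|)^{-2}$. Moreover, $1+x\le(1+(x-Z)_+)(1+Z)$. The mean value theorem therefore gives

$$\big|\mathsf n_{v_{\nu+1}h/2}(U_{s'}-y)-\mathsf n_{v_\nu h/2}(\widetilde U-y)\big|\le\frac{C(1+Z)^2}{\sqrt h\,(1+x)^2}\Big(|v_{\nu+1}-v_\nu|+\frac{|U_{s'}-\widetilde U|}{\sqrt h}\Big).$$

Given $\mathcal F_s$, the last bracket has $L^2$ norm at most $C\sqrt h$, and $(1+Z)^2$ has $L^2$ norm at most $C$. By (8),

$$\mathsf m_{\nu+1}\le(1+C\sqrt{h_\nu})\,\mathsf m_\nu .$$

Hence $\sup_\nu\mathsf m_\nu\le C\mathsf m_0$. Finally, $\mathsf m_\nu$ bounds the density of $U_{s_\nu}+\theta_{s_\nu}^\top(B_1-B_{s_\nu})$. These variables converge almost surely to $U$, and a uniform density bound passes to weak limits. $\square$

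**Lemma A.4.** Under Assumption 2.3, let $D_t=\int_0^tH_s^\top dX_s+\int_0^tH'_s\,ds$ have bounded progressively measurable integrands. Then

$$\mathbb E\big[U\mathbf 1\{0\le U\le|D_1|\}\big]\le C\int_0^1(1-t)^{-3/4}\,\mathbb E\big(|H_t|^2+|H'_t|^2\big)\,dt .$$

*Proof.* Put $s_\nu=1-2^{-\nu}$ and $D^{(\nu)}=D_{s_{\nu+1}}-D_{s_\nu}$. Let $\lambda_\nu$ be proportional to $2^{-\nu/8}$, with sum $1$.

If $0\le U\le|D_1|$, then $U\le|D^{(\nu)}|/\lambda_\nu$ for some $\nu$. Apply Lemma A.3 at time $s_{\nu+1}$, when $D^{(\nu)}$ is known. The expectation is then at most

$$C\sum_\nu2^{\nu/2}\lambda_\nu^{-2}\,\mathbb E|D^{(\nu)}|^2\le C\sum_\nu2^{3\nu/4}\int_{s_\nu}^{s_{\nu+1}}\mathbb E\big(|H_t|^2+|H'_t|^2\big)\,dt .$$

On $[s_\nu,s_{\nu+1}]$ we have $2^{3\nu/4}\le(1-t)^{-3/4}$. $\square$

**Proof of Theorem 2.5.** Let $\widetilde F_k$ be $\widehat F_k$ with $b_k$ in place of $\widehat b_k$. For $i\ne j$, set

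$$D^a=(\widetilde F_i-F_i^*)-(\widetilde F_j-F_j^*),\qquad D^b=(\widehat F_i-\widetilde F_i)-(\widehat F_j-\widetilde F_j).$$

On $\{g^*=i,\ \widehat g=j\}$ we have $0\le U\le|D^a+D^b|$ and $\pi_i^*-\pi_j^*=\pi_i^*(1-e^{-U})\le U$. By (3), it suffices to bound

$$T=\mathbb E\big[U\mathbf 1\{0\le U\le|D^a+D^b|\}\big]$$

for each pair $(i,j)$.

Since $\widehat a_m$ is $\mathcal F_{t_m}$-measurable, both $D^a$ and $D^b$ have the form required in Lemma A.4. On $[t_m,t_{m+1})$, the integrands of $D^b$ have second moments at most $Ce_m$. Those of $D^a$ are bounded by

$$C\big(|X_t-X_{t_m}|+|\widehat a_m-a(X_{t_m})|\big).$$

By Proposition 2.4, the integral of their second moments against $(1-t)^{-3/4}$ is at most

$$C(\Delta+\rho)(1+J\Delta\log M)\le C(\Delta+\rho),$$

because $J\Delta=r^2\le C\Delta^{1/(\beta+1)}$. In particular, $\|D^a\|_2^2\le C(\Delta+\rho)$ and $\|D^b\|_2^2\le C\mathcal E$.

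The bound $T\le\mathbb E|D^a+D^b|$ proves (4). Under separation, Lemma A.4 gives $T\le C(\Delta+\rho+\mathcal E_*)$. It also gives

$$T\le2\,\mathbb E|D^b|+\mathbb E\big[U\mathbf 1\{0\le U\le2|D^a|\}\big]\le C(\mathcal E^{1/2}+\Delta+\rho).$$

This proves (5). The final assertion follows from the last sentence of the proof of Proposition 2.4. $\square$

## Appendix B. Detailed Proofs of the Lower Bounds

In this appendix $d\ge3$, $K=2$ and $\mu=\mu_0$. The symbols $\mathbb P$ and $\mathbb E$ refer to a test path of class $2$. Put $b=b_1-b_2$ and $\bar b=(b_1+b_2)/2$, so that

$$L=F_1^*-F_2^*=\int_0^1(b^\top a^{-1})(X_t)\,\big(dX_t-\bar b(X_t)\,dt\big).$$

Draw $a$ at random from a finite set, and then draw $(\mathcal D_N,X)$ given $a$. A *twin* is a second triple $(a',\mathcal D'_N,X')$ with the same law, such that $\mathcal D'_N=\mathcal D_N$ and $X'=X$ on the grid. Write $L'$ for its log-likelihood ratio.

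The first lemma averages over decision thresholds, in the spirit of Schervish (1989).

**Lemma B.1.** For any twin and any $0<s\le w$, there is a prior with $|\log(\mathfrak p_2/\mathfrak p_1)|\le2w$ such that every classifier satisfies

$$\max_a\ \{\mathcal R(g)-\mathcal R(g^*)\}\ge\frac{e^{-3w}s^2}{128\,w}\ \mathbb P\big(|L|\le w,\ |L-L'|\ge s\big).$$

The maximum is over the finite set of matrices.

*Proof.* Put $u=\log(\mathfrak p_2/\mathfrak p_1)$. The Bayes rule chooses class $1$ when $L>u$. The excess risk averaged over $a$ equals $\mathfrak p_2\,\mathbb E[|e^{L-u}-1|\mathbf 1\{g\ne g^*\}]$.

Let $E_u$ be the event that $u$ lies between $L$ and $L'$, at distance at least $s/4$ from both. The classifier gives the same answer on both triples, so on $E_u$ it disagrees with one of the two Bayes decisions. Its average excess risk is therefore at least $\frac12\mathfrak p_2(1-e^{-s/4})\,\mathbb P(E_u)$.

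By Fubini's theorem,

$$\int_{-2w}^{2w}\mathbb P(E_u)\,du\ge\frac s2\,\mathbb P\big(|L|\le w,\ |L-L'|\ge s\big).$$

Choose $u$ at which $\mathbb P(E_u)$ is at least its average. Conclude with $\mathfrak p_2\ge e^{-2w}/2$ and $1-e^{-s/4}\ge se^{-w}/4$. $\square$

**Proof of Proposition 3.1.** Obtain a twin by resampling the first coordinate of $X$, conditionally on its grid values and on the other coordinates. Given the second coordinate $X^{(2)}$, the difference $L-L'$ is centred normal with variance $2V_0$, where

$$V_0=\sum_m\int_{t_m}^{t_{m+1}}\big(f(X^{(2)}_t)-\bar f_m\big)^2dt\le\Delta$$

and $\bar f_m$ is the average of $f(X^{(2)}_t)$ over $[t_m,t_{m+1}]$.

For a scalar Brownian motion $W$, consider the expected variance of $t\mapsto\sin(y+W_t)$ under Lebesgue measure on $[0,1]$. As a function of $y$, it is positive, continuous and periodic. Brownian scaling thus gives $\mathbb EV_0\ge c\Delta$. Since $V_0\le\Delta$, it follows that $\mathbb P(|L-L'|\ge c\sqrt\Delta)\ge c$.

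Also $\|L\|_2\le C(\delta+\sqrt\Delta)$. Apply Chebyshev's inequality and Lemma B.1, with $w$ a large constant multiple of $\delta+\sqrt\Delta$. $\square$

For the main construction, define the observable quantities

$$L^0=\sum_mb(X_{t_m})^\top\big(X_{t_{m+1}}-X_{t_m}-\Delta\bar b(X_{t_m})\big),\qquad\Gamma=\Delta\sum_m|b(X_{t_m})|^2 .$$

From now on, set

$$r=1/\lceil\rho^{-1/(2\beta)}\rceil,\qquad\varepsilon=\kappa r^\beta,$$

where $\kappa>0$ is a parameter. Then $\varepsilon^2\asymp\kappa^2\rho$, and (2) gives

$$M\varepsilon^2(r^2+Nr^d)\le2\kappa^2.\tag{9}$$

**Proposition B.2.** There are constants $\kappa_0,c_1\in(0,1]$ and $C,M_0$, depending only on $d,\beta,\Lambda$, with the following property. Suppose that

$$\kappa\le\kappa_0,\qquad M\ge M_0,\qquad\varepsilon^2\ge\Delta,\qquad\rho^{1/\beta}\ge\Delta\log^2M .$$

Then there are a random admissible matrix $a$, taking finitely many values and satisfying $|a-I|\le C\varepsilon$, and a twin such that, for all $w>0$ and $\gamma\in(0,1]$,

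$$\mathbb P\big(|L|\le2w,\ |L-L'|\ge c_1\varepsilon\sqrt\gamma\big)\ge\frac{\mathbb P(|L^0|\le w,\ \Gamma\ge\gamma)}{192}-C\Big(\frac{\kappa+r}\gamma+\frac\Delta{\varepsilon^2\gamma}+\frac{\varepsilon^2}{w^2}\Big).\tag{10}$$

*Proof.* The hypotheses imply $r\ge\varepsilon\ge\sqrt\Delta$ and $r^2\ge\frac14\Delta\log^2M$. They also imply $\rho\ge\Delta$, and hence $N\le M^{d/2}$.

*Step 1. The matrices and the twin.* Partition the unit cube into $r^{-d}$ cubes of side $r$, with centres $x_j$. Let $\mathcal C_j$ be the union of the integer translates of the $j$th cube.

Fix a smooth map $\psi:\mathbb R^d\to\mathbb R^d$, supported in $(-1/4,1/4)^d$, with $\psi(u)=u$ on $[-1/8,1/8]^d$. Set

$$\Psi_j(x)=x+\varepsilon r\sum_{v\in\mathbb Z^d}\psi\Big(\frac{x-x_j-v}r\Big),\qquad A_j=(D\Psi_j^\top D\Psi_j)^{-1},\qquad a^\omega=I+\sum_j\omega_j(A_j-I),$$

where the $\omega_j\in\{0,1\}$ are independent fair bits.

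For small $\kappa_0$, each $\Psi_j$ is a diffeomorphism. The derivatives of order $i\le\ell+1$ of $a^\omega-I$ are bounded by $C\varepsilon r^{-i}$. Its Hölder norm of order $\beta$ is therefore at most $C\kappa$, so $a^\omega$ is admissible.

Let $\mathcal O$ denote all recorded data, including the test path. Let the twin be a conditionally independent copy given $\mathcal O$, with bits $\omega'$.

Put $H_j=(A_j^{-1}-I)b$ and

$$\xi_j=\sum_mH_j(X_{t_m})^\top\big(X_{t_{m+1}}-X_{t_m}-\Delta\bar b(X_{t_m})\big).$$

These variables are functions of $\mathcal O$. The perturbations have disjoint supports, so $L^0+\sum_j\omega_j\xi_j$ is the left-point discretization of $L$. Itô's isometry and the uniform Lipschitz bounds give

$$\Big\|L-L^0-\sum_j\omega_j\xi_j\Big\|_2\le C\sqrt\Delta,\qquad\|L-L^0\|_2\le C\varepsilon.\tag{11}$$

*Step 2. The size of the $\xi_j$.* All bounds in this step hold for each fixed $\omega$. Let $O_j=\Delta\sum_{m<M}\mathbf 1\{X_{t_m}\in\mathcal C_j\}$. Since $\mu=\mu_0$, (6) shows that $X_t$ modulo $\mathbb Z^d$ has density at most $C$. Together with Lemma A.1, this gives, for a path of either class,

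$$\mathbb EO_j\le Cr^d,\qquad\mathbb EO_j^2\le Cr^{d+2}.\tag{12}$$

Write $\xi_j=Z_j(1)+R_j$, where $Z_j$ is the martingale part. Since $|H_j|\le C\varepsilon\mathbf 1_{\mathcal C_j}$, we have $\langle Z_j\rangle_1\le C\varepsilon^2O_j$ and $|R_j|\le C\varepsilon O_j$. By BDG and $O_j\le1$,

$$\mathbb E\xi_j^2\le C\varepsilon^2r^d,\qquad\mathbb E\xi_j^4\le C\varepsilon^4r^{d+2}.\tag{13}$$

Let $V=\sum_j\xi_j^2$. We claim that, for some $c_2\in(0,1]$,

$$\mathbb E\,(2c_2\Gamma-\varepsilon^{-2}V)_+\le Cr.\tag{14}$$

First, $V\ge\frac12\sum_jZ_j(1)^2-\sum_jR_j^2$, and $\mathbb E\sum_jR_j^2\le C\varepsilon^2r^2$.

Next, the martingales $Z_j$ have zero mutual brackets. Hence the variables $Z_j(1)^2-\langle Z_j\rangle_1=2\int_0^1Z_j\,dZ_j$ are orthogonal. Each has second moment at most $C\varepsilon^4r^{d+2}$, so their sum has $L^2$ norm at most $C\varepsilon^2r$.

It remains to bound the brackets from below. Let $I_m$ indicate that $X_{t_m}$ belongs to one of the central cubes $x_j+v+[-r/8,r/8]^d$. On such a cube $H_j=(2\varepsilon+\varepsilon^2)b$, so

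$$\sum_j\langle Z_j\rangle_1\ge c\varepsilon^2\Delta\sum_m|b(X_{t_m})|^2I_m .$$

Put $i=\lceil r^2/\Delta\rceil$. By (6), $\mathbb E[I_{m+i}\mid\mathcal F_{t_m}]\ge c$. The sum

$$\Delta\sum_{m<M-i}|b(X_{t_m})|^2\big(I_{m+i}-\mathbb E[I_{m+i}\mid\mathcal F_{t_m}]\big)$$

has $L^2$ norm at most $C\sqrt{i\Delta}\le Cr$, because terms at least $i$ indices apart are orthogonal. Replacing $|b(X_{t_m})|^2I_{m+i}$ by $|b(X_{t_{m+i}})|^2I_{m+i}$ costs at most $Cr$ in $L^1$. The $i$ terms of $\Gamma$ that were omitted contribute at most $Cr^2$. This proves (14).

*Step 3. The information in one increment.* Fix a class and a starting point $x$. Let $P^j_x$ and $P^0_x$ be the laws after time $\Delta$ for the matrices $A_j$ and $I$, with the drift of that class. We show that

$$\mathrm{KL}(P^j_x\,\|\,P^0_x)\le C\varepsilon^2.\tag{15}$$

Let $Q$ be the law of $\Psi_j^{-1}(\Psi_j(x)+B_\Delta)$, and let $G=\mathcal N(x,\Delta I)$. By Itô's formula, $\Psi_j^{-1}(\Psi_j(x)+B_t)$ has diffusion matrix $A_j$ and drift bounded by $C\varepsilon/r\le C$. Girsanov's theorem and data processing give

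$$\mathrm{KL}(P^j_x\|Q)\le C\Delta,\qquad\chi^2(G\|P^0_x)\le C\Delta .$$

At $y=x+\sqrt\Delta\,u$,

$$\frac{dQ}{dG}(y)=\det D\Psi_j(y)\,\exp\Big(\frac{|u|^2}2-\frac{|\Psi_j(y)-\Psi_j(x)|^2}{2\Delta}\Big).$$

The logarithm of this ratio has absolute value at most $C\varepsilon(1+|u|^2)$. Hence $\chi^2(Q\|G)\le C\varepsilon^2$ for small $\kappa_0$.

The variational formula for entropy, applied to $\log(dP_2/dP_3)$, gives

$$\mathrm{KL}(P_1\|P_3)\le2\,\mathrm{KL}(P_1\|P_2)+\chi^2(P_2\|P_3).$$

Two applications, together with $\Delta\le\varepsilon^2$, prove (15).

*Step 4. A nearby experiment with a product posterior.* Define another law $\mathbb Q$ for $(\omega,\mathcal O)$. The bits and initial laws are unchanged. Given $\omega$, the recorded paths are independent Markov chains, in which a step from $x\in\mathcal C_j$ has law $P_x^j$ if $\omega_j=1$ and $P_x^0$ otherwise.

The other perturbations lie at distance at least $r/4$ from $\mathcal C_j$. When driven by the same Brownian motion, a true step and a modified step therefore agree unless the path travels distance $r/4$ within time $\Delta$. For each $\omega$, the total variation distance between the two laws of $\mathcal O$ is thus at most

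$$\tau:=C(N+1)Me^{-cr^2/\Delta}\le\varepsilon^4r^{d+2}.\tag{16}$$

The inequality holds for $M\ge M_0$, since $N\le M^{d/2}$, $r^2/\Delta\ge\frac14\log^2M$ and $\varepsilon^4r^{d+2}\ge\Delta^{(d+6)/2}$.

Under $\mathbb Q$, the likelihood is a product of factors that each involve at most one bit. Hence the bits are independent given $\mathcal O$. Put

$$q_j=\mathbb Q(\omega_j=1\mid\mathcal O),\qquad\zeta_j=\min(\xi_j^2,1).$$

By (12), (13) and (16), for each fixed $\omega$,

$$\mathbb E_{\mathbb Q}O_j\le Cr^d,\qquad\mathbb E_{\mathbb Q}\zeta_j\le C\varepsilon^2r^d,\qquad\mathbb E_{\mathbb Q}\zeta_j^2\le C\varepsilon^4r^{d+2}.$$

Fix all bits except $\omega_j$. For $\omega_j=i\in\{0,1\}$, let $f_i$ and $p_i$ be the $\mathbb Q$-densities of the training data and of the test data. By (15) and the chain rule, each path contributes at most $CM\varepsilon^2r^d$ to the Kullback–Leibler divergence between $i=1$ and $i=0$.

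The product structure gives $q_j=f_1p_1/(f_0p_0+f_1p_1)$. The conditional mean of $\zeta_j|2q_j-1|$ is therefore

$$\frac12\int\zeta_j\,|f_1p_1-f_0p_0|\le\frac12\int|f_1-f_0|\int\zeta_jp_1+\frac12\int\zeta_j|p_1-p_0| .$$

By Pinsker's inequality, the first term is at most $C(NM\varepsilon^2r^d)^{1/2}\varepsilon^2r^d$. For the second, use Cauchy–Schwarz and the bound of the squared Hellinger distance by the divergence:

$$\int\zeta_j|p_1-p_0|\le\Big(2\int\zeta_j^2(p_0+p_1)\Big)^{1/2}\Big(\int(\sqrt{p_1}-\sqrt{p_0})^2\Big)^{1/2}\le C(M\varepsilon^2r^2)^{1/2}\varepsilon^2r^d .$$

Average over the other bits, sum over the $r^{-d}$ cells, and use (9). We obtain

$$\mathbb E_{\mathbb Q}\sum_j\zeta_j|2q_j-1|\le C\kappa\varepsilon^2.\tag{17}$$

*Step 5. The posterior spread.* Let $\mathcal G$ be the $\mathcal O$-measurable event on which

$$|L^0|\le w,\qquad V\ge c_2\varepsilon^2\gamma,\qquad\max_j|\xi_j|\le1,\qquad\sum_j\zeta_j|2q_j-1|\le\tfrac12c_2\varepsilon^2\gamma .$$

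By (13), (14), (16), (17) and Markov's inequality,

$$\mathbb P(\mathcal G)\ge\mathbb P(|L^0|\le w,\ \Gamma\ge\gamma)-C(\kappa+r)/\gamma .$$

Here we used $\tau\le\varepsilon^2\le r$.

Fix data in $\mathcal G$, and first draw $\omega,\omega'$ independently from the product posterior. The variable $S=\sum_j\xi_j(\omega_j-\omega_j')$ is then a sum of independent symmetric terms, and

$$\mathbb ES^2=\frac12\sum_j\xi_j^2\big(1-(2q_j-1)^2\big)\ge\frac V4,\qquad\mathbb ES^4\le3V^2 .$$

By the Paley–Zygmund inequality, $S^2\ge V/8$ with probability at least $1/192$.

By (16), the total variation distance between the true posterior and the product posterior has $\mathbb P$-mean at most $2\tau$. For the actual twin, with $c_1=\sqrt{c_2/32}$, we therefore have

$$\mathbb P\big(\mathcal G,\ |S|\ge2c_1\varepsilon\sqrt\gamma\big)\ge\mathbb P(\mathcal G)/192-4\tau .$$

Finally, (11) applied to both triples gives

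$$\mathbb P\big(|L-L'-S|>c_1\varepsilon\sqrt\gamma\big)\le\frac{C\Delta}{\varepsilon^2\gamma},\qquad\mathbb P\big(|L-L^0|>w\big)\le\frac{C\varepsilon^2}{w^2}.$$

These bounds prove (10). $\square$

**Proof of Theorem 2.6.** Take $\gamma=\delta^2$, so that $\Gamma\ge\gamma$ always. Since $\|L^0\|_2\le C$, we can fix a constant $w\ge1$ with $\mathbb P(|L^0|\le w)\ge1/2$.

Choose a small constant $\kappa$, then a large constant $A$, and then $M_0$. The hypotheses of Proposition B.2 hold, and the right side of (10) is at least $1/768$. Lemma B.1, applied with $2w$ and $s=c_1\varepsilon\delta$, gives an excess risk of at least $c\varepsilon^2\ge c\rho$. The prior satisfies $|\log(\mathfrak p_2/\mathfrak p_1)|\le4w$. $\square$

**Proof of Proposition 3.2.** Let $W=X_0+B$, and let $z_t$ be its projection on the first two coordinates. Consider the event $E$ on which

$$|z_0|,|z_1|\le\tfrac12,\qquad\sup_{t\le1}|z_t|<1,\qquad|z_t|\ge1-\tfrac3n\ \text{ for }t\in[\tfrac12,\tfrac12+n^{-2}].$$

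For times in $[1/4,1/2]$, the Dirichlet heat kernel of the unit disc is at least $c(1-|z|)(1-|z'|)$. This is intrinsic ultracontractivity (Davies and Simon, 1984), since the first eigenfunction is comparable to $1-|z|$.

It follows that, with probability at least $cn^{-2}$, the path starts in $\{|z|\le1/2\}$, stays in the disc, and satisfies $1-|z_{1/2}|\in[\frac3{2n},\frac5{2n}]$. It then moves less than $1/(2n)$ during the next $n^{-2}$ units of time with probability at least $c$. From there it ends in $\{|z|\le1/2\}$ without leaving the disc with probability at least $c/n$. Thus $\mathbb P(E)\ge cn^{-3}$.

Put

$$\Gamma^\circ=\int_0^1|b_1(W_t)|^2dt,\qquad L^\circ=\int_0^1b_1(W_t)^\top dW_t-\tfrac12\Gamma^\circ .$$

Since $h$ is harmonic on $\{|z|<1\}$, Itô's formula gives, on $E$,

$$|L^\circ|=|\log h(W_1)-\log h(W_0)|\le2^{-n}\le\Delta .$$

For $1-3/n\le|z|<1$ we have $|b_1|\ge cn^{-1}|z|^{n-1}\ge c/n$. Hence $\Gamma^\circ\ge2\gamma$ on $E$, where $\gamma=cn^{-4}$.

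Apply Proposition B.2 with $\kappa=n^{-8}$ and $w=\varepsilon n^2$. Its hypotheses hold for large $M$, because $\rho\ge\Delta n^{24}$ gives $\varepsilon^2\ge c\Delta n^8$.

Since $b_2=0$ and $|\sigma-I|\le C\varepsilon$, we have $\|X_t-W_t\|_2\le C\varepsilon$. Together with $\sqrt\Delta\le\varepsilon$, this gives

$$\|L^0-L^\circ\|_2+\|\Gamma-\Gamma^\circ\|_2\le C\varepsilon .$$

Both $r$ and $\varepsilon$ are bounded by a negative power of $M$. By Chebyshev's inequality, $\mathbb P(|L^0|\le w,\ \Gamma\ge\gamma)\ge cn^{-3}$ for large $M$, while every error term in (10) is $O(n^{-4})$. Lemma B.1 now gives an excess risk of at least

$$c\,\frac{\varepsilon^2\gamma}w\,n^{-3}\ge c\,\varepsilon n^{-9}\ge c\,n^{-17}\sqrt\rho.\qquad\square$$

**Proof of Theorem 2.7.** The upper bounds are Theorem 2.5 with $\widehat b_k=b_k$.

Proposition 3.1 gives $\mathfrak M_\delta\ge c\Delta$ for $\delta>0$, and $\mathfrak M_0\ge c\sqrt\Delta$. This settles both parts for $M\le M_0$, so we may assume that $M$ is large.

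For (i), the bound $c\Delta$ suffices when $\rho\le A\Delta$, and it is the stated lower bound in the exceptional range. In all other cases Theorem 2.6 applies. Indeed, for $\beta>1$ and large $M$ we have $(\Delta\log^2M)^\beta\le\Delta$.

For (ii), use Proposition 3.2 if $\rho\ge\Delta n^{24}$. Otherwise $\sqrt\Delta\ge n^{-12}\sqrt\rho$, and the bound $c\sqrt\Delta$ suffices. $\square$
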